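# Tight Bounds for Greedy Bayesian Active Learning with Correlated and Noisy Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Hassani and Krause proposed ECED, a greedy algorithm for learning a target variable from persistently noisy tests that depend on it through one of $n$ hidden root-causes. They bounded its cost for error $\delta$ by four logarithmic factors, and a factor that diverges with the noise, times the cost of an optimal policy with a smaller error $\delta_{\rm opt}$.

We determine how far this guarantee can be improved. For a wide range of parameters and every fixed positive noise rate, the worst-case ratio of ECED is
$$\Theta\!\left(\frac{\log n\cdot\log(1/\delta)}{\log(\delta/\delta_{\rm opt})}\right).$$
For arbitrary noise rates and $\delta_{\rm opt}\le\delta/2$ it is $\Theta(\log n\cdot\log(1/\delta))$, with absolute constants. The main result is the lower bound. It shows that noise raises the ratio of greedy edge cutting from $O(\log n)$ to $\Omega(\log^2 n)$ at $\delta=1/n$. We also show that the offset in the pseudocode of ECED differs from the one in its analysis, and that the pseudocode version has unbounded ratio.

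## 1 Introduction

In diagnosis and experimental design, the decision to be made is usually coarser than the hidden state that produces the data. A learner should then pay only for information that bears on the decision. For noise-free tests, the EC² algorithm of Golovin et al. (2010) does so by joining states that call for different decisions and greedily cutting these edges. It loses a single logarithmic factor.

Chen et al. (2017) extended this approach to noisy tests that cannot be repeated. Their algorithm, ECED, lowers the weights of edges instead of cutting them. Their Theorem 1 states that it reaches error $\delta$ in
$$O\!\left(\frac{k}{c_\varepsilon}\,\log^2\frac{kn}{\delta}\,\log^2\frac n\delta\right) \tag{1}$$
steps. Here $c_\varepsilon=\min_e(1-2\epsilon_e)^2$ is determined by the noisiest test, and $k$ is the optimal cost for an error of order $\delta/(\log n\log(1/\delta))^2$. Their paper gives no lower bound for ECED, and one might hope that a better analysis would recover the single logarithm of the noise-free case.

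**Our Contribution.** We show that no analysis can do so. We construct instances on which ECED spends $\Omega(\log(1/\delta))$ phases learning about groups of root-causes that are all false, and loses a factor $\Omega(\log n)$ in each phase. We then prove a matching upper bound, which improves (1). For $\exp(-n^{c})\le\delta\le1/16$, with $c>0$ a small constant, the results are as follows (§3).

| Noise rates | Benchmark error $\delta_{\rm opt}$ | Worst-case ratio of ECED |
|---|---|---|
| arbitrary | any value in $(0,\delta/2]$ | $\Theta(\log n\log(1/\delta))$ |
| one fixed rate | $(1-n^{-c})\delta$ | $\Omega(n^c)$ |
| one fixed rate | $\delta/2$ | $\Theta(\log n\log(1/\delta))$ |
| one fixed rate | as in (1) | $\Theta(\log n\log(1/\delta)/\log\log(n/\delta))$ |
| one fixed rate | $\delta^2$ | $\Theta(\log n)$ |

Once $\delta_{\rm opt}\le\delta/2$, the factor $1/c_\varepsilon$ is unnecessary, and the tight bound depends on the least noisy test instead. The last four rows also hold for two other greedy rules, EC²-Bayes and PDBAL (§2.2). We outline the arguments in §4 and give complete proofs in the appendix.

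## 2 Preliminaries and Problem Statement

**The Model.** We use the setting of Theorem 1 of Chen et al. (2017). A root-cause $\Theta$ has a known prior on $n\ge2$ values, and the target is $Y=r(\Theta)$. Each test $e$ has a *favored outcome* $z_e(\theta)\in\{0,1\}$ and a noise rate $\epsilon_e\in[0,1/2)$. Its outcome is $z_e(\Theta)$, flipped with probability $\epsilon_e$ independently of everything else. Tests have unit cost and can be performed once. We write $\rho_e=\epsilon_e/(1-\epsilon_e)$.

**Problem Statement.** Given observations $\psi$, let $p$ be the posterior and let $u=1-\max_y p(y)$ be the error of the MAP guess. For a policy $\pi$, let $p_{\rm err}(\pi)$ be the expected final value of $u$. The cost of $\pi$ is the largest number of tests it can perform. For $0<\delta_{\rm opt}<\delta$, let $k$ be the least cost of a policy with $p_{\rm err}<\delta_{\rm opt}$.

Let ECED$[T]$ be the policy that runs ECED for $T$ steps, or until no test is left. We ask how large $T/k$ must be to ensure $p_{\rm err}(\text{ECED}[T])<\delta$. Since $u$ is a supermartingale, stopping earlier cannot lower the expected error. Our results hold for every way of breaking ties.

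### 2.1 The ECED Score

Suppose $u>0$. Draw an *edge* $(\theta,\theta')$ by sampling twice from $p$, conditioned on $r(\theta)\ne r(\theta')$. Draw $\theta^*\sim p$ independently. Define
$$C_e=\mathbb P[z_e(\theta)\ne z_e(\theta')],\qquad G_e=\mathbb P[z_e(\theta),z_e(\theta'),z_e(\theta^*)\text{ are not all equal}].$$
Thus $G_e$ is the expected fraction of edge weight that $e$ would cut if it were noise-free.

On outcome $x$, ECED discounts $\theta$ by $\lambda_{\theta,x}$, which is $1$ if $x=z_e(\theta)$ and $\rho_e$ otherwise. The expected fraction of edge weight removed is
$$\mathbb E[1-\lambda_{\theta,x}\lambda_{\theta',x}]=(1-\rho_e)^2G_e+\rho_e(1-\rho_e). \tag{2}$$
ECED subtracts an offset from this quantity. In the last step of the proof of their Lemma 3, Chen et al. evaluate the offset as the fraction $\epsilon_e(1-\rho_e^2)=\rho_e(1-\rho_e)$ of the edge weight. The algorithm they analyze therefore picks an unperformed test that maximizes
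$$\Delta_e=(1-\rho_e)^2\,G_e. \tag{3}$$
We call this rule **ECED**.

Their definition and pseudocode use the offset $1-\max_\theta\lambda_{\theta,x}^2$ instead. It vanishes whenever $z_e$ is not constant, so such tests receive the score (2). We call this the *printed rule*. Appendix D verifies (2) and shows that the printed rule violates (1).

### 2.2 Special Case: A Common Noise Rate

If all tests have the same rate $\epsilon>0$, both rules maximize $G_e$, and the distinction disappears.

Two further algorithms then do the same. These are EC²-Bayes (Chen et al., 2017), and PDBAL (Tosh et al., 2022) with the distance $\mathbf 1\{r(\theta)\ne r(\theta')\}$ and exact scores for all unperformed tests. Both minimize
$$\mathbb E\sum_x\mathbb P[x\mid\theta]\,\mathbb P[x\mid\theta']\,\mathbb P[x\mid\theta^*]=1-3\epsilon(1-\epsilon)-(1-2\epsilon)^2G_e .$$
The identity holds because the sum equals $1-3\epsilon(1-\epsilon)$ when the three favored outcomes agree, and $\epsilon(1-\epsilon)$ otherwise.

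## 3 The Competitive Ratio of ECED

Let $\epsilon_0\in[0,1/2)$ be a lower bound on the noise rates. Define
$$s=\ln\frac{\delta}{\delta_{\rm opt}},\qquad L=\ln\frac1{\epsilon_0}\in(\ln 2,\infty],\qquad \Gamma=\begin{cases}1+s/L&\text{if } s\ge1,\\ s&\text{if } s<1.\end{cases}$$

**Theorem 1 (Lower bound).** *For every $\epsilon\in(0,1/2)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\exp(-n^c)\le\delta\le1/16$, $s\ge n^{-c}$ and $\epsilon_0\in[0,\epsilon]$. There is an instance with at most $n$ root-causes, two target values and noise rates in $\{\epsilon_0,\epsilon\}$, on which $1\le k<\infty$ and*
$$p_{\rm err}(\text{ECED}[T])>\delta\qquad\text{for all }T\le c\,k\,\frac{\ln n\,\ln(1/\delta)}{\Gamma}.$$

**Theorem 2 (Upper bound).** *There is an absolute constant $C$ with the following property. Consider any instance with noise rates at least $\epsilon_0$ and any number of target values, and let $\delta\le1/2$. Then $p_{\rm err}(\text{ECED}[T])<\delta$ for every integer*
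$$T\ge\begin{cases}C\,k\,\dfrac{\ln n\,\ln(1/\delta)}{\Gamma}&\text{if }s\ge1,\\[3mm] C\,k\,\dfrac{\ln n\,\ln(1/(s\delta))}{\Gamma\,\max\{s,\sqrt{c_\varepsilon}\}}&\text{if }s<1.\end{cases}$$

For $s\ge1$, the two bounds agree throughout the range of Theorem 1. For $s<1$, they agree when $c_\varepsilon$ is a constant and $s\ge\delta$. We do not claim tightness in the remaining cases. Taking $\epsilon_0=\epsilon$ gives $\Gamma=\Theta(s)$, and hence the following.

**Corollary 3.** *Let all tests have a fixed noise rate $\epsilon\in(0,1/2)$. Let $n,\delta$ be as in Theorem 1, and let $s\ge\max\{\delta,n^{-c}\}$. In the worst case, ECED, the printed rule, EC²-Bayes and PDBAL each need*
$$\Theta\!\left(k\,\frac{\log n\,\log(1/\delta)}{\log(\delta/\delta_{\rm opt})}\right)$$
*steps, rounded up, to reach error below $\delta$. The constants depend only on $\epsilon$.*

Theorem 1 exploits an event of probability about $\delta$, as the worst-case cost allows. If noise-free and noisy tests are mixed, the same loss occurs on a constant fraction of all runs.

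**Theorem 4.** *Let $\epsilon,n,\delta$ be as in Theorem 1. There is an instance with a uniform prior on at most $n/\delta$ root-causes and noise rates in $\{0,\epsilon\}$, in which a fixed set of $\kappa\ge 1$ tests determines $Y$ without error. With probability at least $1/4$, ECED has $u>\delta$ throughout its first $c\,\kappa\ln n\ln(1/\delta)$ steps. The same holds for the printed rule.*

The pseudocode of ECED stops when $u\le\delta$. At $\delta=1/n$, its *expected* cost is therefore $\Omega(\log^2 n)$ times the cost of a non-adaptive policy that never errs. In contrast, if every test is noise-free and $s\ge1$, then $O(k\log(n/\delta))$ steps suffice (Appendix C.4).

## 4 Theoretical Analysis

**Tests That Gain Much and Decide Little.** Consider a set of false root-causes, and a test whose favored outcome is $1$ on a fraction $1/q$ of it. ECED credits the test with gain of order $1/q$. Yet the test multiplies the total weight of the set by a factor of mean $1$ and variance $O(1/q^2)$. Under noise, it mostly moves weight around inside the set. The next lemma lets this continue for $Dq$ tests, in any order and with any outcomes, on a set of size only $e^{O(D)}\,{\rm poly}(q)$.

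**Lemma 5.** *Let $\rho\in(0,1)$ and let $D,q$ be positive integers. There is a list of $N=\lceil10q^3D\rho^{-4D}\rceil$ words $a\in[q]^D$ with the following property. For any table $t:[D]\times[q]\to\{\rho,1,1/\rho\}$, give word $a$ the weight $\prod_l t(l,a_l)$. Whenever $t(i,b)=1$, the words with $a_i=b$ carry a fraction between $\frac{\rho}{3q}$ and $\frac3{\rho q}$ of the weight of the list.*

**Stacking the Layers.** We use many such sets, called layers, with geometrically decreasing priors. Noisy tests never eliminate a root-cause, so used layers could accumulate and dilute the gain of later tests. To prevent this, each test also covers a thin slice of all earlier layers.

Fix $\epsilon$ and put $\rho=\epsilon/(1-\epsilon)$, $Q=\lceil18/\rho\rceil$ and $R=\lceil6Q/\rho\rceil$. For a small $c=c(\epsilon)\le1/40$, set
$$d=\Big\lfloor\frac{\ln n}{8Q\ln(1/\rho)}\Big\rfloor,\quad D=Qd,\quad q=\lceil n^{3c}\rceil,\quad K=Qq,\quad J=1+\Big\lfloor\log_R\frac1{8\delta}\Big\rfloor .$$

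The class $A$ consists of the root-causes $(j,a,g)$. Here $j\in[J]$ is the *layer*, $a$ is an entry of the list from Lemma 5, and $g\in[K]$ is the *group*. All of them have the same target value. Layer $j$ has prior mass $\mu_j=\mu_1R^{1-j}$, spread uniformly.

Since $Dq=dK$, we can fix a map ${\rm gr}:[D]\times[q]\to[K]$ that takes each value $d$ times. For $j\in[J]$ and $(i,b)\in[D]\times[q]$, the *decoy* $(j,i,b)$ is a test with noise rate $\epsilon$ whose favored outcome is $1$ exactly on
$$\{(j,a,g):a_i=b\}\ \cup\ \{(j',a,g):j'<j,\ g={\rm gr}(i,b)\}. \tag{4}$$
The $dK$ decoys with first index $j$ form *block* $j$.

**Lemma 6 (Key Lemma).** *Let $c$ be small enough and $n$ large enough in terms of $\epsilon$, and let $\exp(-n^c)\le\delta\le1/16$. Add a second class $B$, on which every decoy has favored outcome $0$. Add further tests, called probes, that satisfy $C_e\le(1-\rho)^2/(4K)$ as long as only decoys have been performed.*

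*Given $\Theta\in B$, with probability at least $1-n^{-c}/4$, ECED performs all $JdK$ decoys before any probe, and throughout these steps*
$$\frac{p(A)}{p(B)}\ge3\delta\,\frac{\mathbb P[A]}{\mathbb P[B]}.$$

Theorems 1 and 4 follow by choosing probes that are individually weak but jointly decisive.

**An Auxiliary Function That Contracts.** As Chen et al. do, we track progress with an auxiliary function. Ours shrinks by a multiplicative factor, with no additive error.

Let $\beta=1/\log_2n$, $\alpha=1/(1+\beta)$ and $\|v\|_\alpha=(\sum_\theta v_\theta^\alpha)^{1/\alpha}$. Split the root-causes into two sides $U$ and $V$ by tossing one fair coin per target value. Writing $p_U,p_V$ for the restrictions of $p$, define
$$f(p)=\mathbb E_{U,V}\sqrt{\|p_U\|_\alpha\,\|p_V\|_\alpha}.$$

**Lemma 7.** *We have $\sqrt u/4\le f(p)\le2\sqrt u$. If $u>0$ and $p'$ is the posterior after a new test $e$, then*
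$$\mathbb E f(p')\le\Big(1-\frac{\Delta_e}{1536\log_2n}\Big)f(p).$$

**Relating the Gain to the Optimal Policy.** The factor $1/c_\varepsilon$ in (1) comes from comparing ECED with a policy that is shown noise-free outcomes. We compare it with the noisy policy directly.

**Lemma 8.** *Suppose that $u>0$ after $\psi$, and that every unperformed test has $\Delta_e\le h/(10k)$. Given $\psi$, every policy that guesses $Y$ after at most $k$ further tests errs with probability at least*
$$u\cdot\max\Big\{1-4h-2\sqrt h,\ \ e^{-3Lh-2\sqrt h},\ \ 1-h/\sqrt{c_\varepsilon}\Big\}.$$
*The middle term is omitted if $L=\infty$.*

Hence $f$ contracts until the error of ECED is close to the conditional error of the optimal policy. A stopping argument then gives Theorem 2.

## 5 Related Work

**Noise-free tests.** Equivalence class determination has $O(\log n)$-approximations (Cicalese et al., 2014; Navidi et al., 2020). Nan and Saligrama (2017) found a gap in the original average-cost analysis of greedy adaptive submodular cover, and Al-Thani et al. (2022) proved a logarithmic bound for it. Harris and Nagarajan (2024) gave a lower bound of $1.3$ for that greedy algorithm on an instance where earlier claims implied optimality. Their example concerns the constant factor, whereas ours gives a second logarithm caused by noise.

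**Noisy tests.** The closest work is that of Chen et al. (2017). We know of no earlier lower bound for ECED, and no sharper analysis of it. Chen et al. (2015) analyze greedy information maximization under a noise separability condition. Jia et al. (2024) allow persistent noise but require zero error. Gan et al. (2021) allow repeated tests, and their ratio depends on a separation parameter. Price and Zhou (2023) give a competitive algorithm for agnostic classification. Tosh et al. (2022) bound the cost of PDBAL through a splitting index, and prove lower bounds in the spirit of Lemma 8 for deterministic or very low-entropy outcomes.

**Techniques.** Running a policy on majority answers is an idea used by Dasgupta (2004) and by Price and Zhou (2023). Lemma 8 adds noise to those answers and changes measure. Geometric layers are familiar from the bad example for greedy set cover (Johnson, 1974). Lemma 5 is a standard sampling argument, and our benchmark policy uses the sequential test of Wald (1945). The function $f$ combines the Bhattacharyya coefficient with the $\alpha$-norms that underlie Rényi entropy.

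## 6 Conclusion

The guarantee for ECED can be improved to two logarithmic factors with no dependence on the noise, and no further. At a fixed noise rate, a more accurate benchmark reduces the ratio by exactly the order of $\log(\delta/\delta_{\rm opt})$.

Our lower bounds are unconditional, but they concern these greedy rules and do not exclude better algorithms. They also rely on persistent noise. We do not know whether they hold when tests can be repeated.

## Appendix A. Notation and Basic Facts

| Symbol | Meaning |
|---|---|
| $p$, $u$ | posterior and its MAP error |
| $W$ | $\sum_yp(y)(1-p(y))$, the total weight of ordered edges |
| $\nu$ | $p$ conditioned on the target differing from a fixed MAP value |
| $C_e,\ G_e,\ \Delta_e$ | fraction of edges split, normalized EC² gain, ECED score |
| $s,\ \gamma$ | $\ln(\delta/\delta_{\rm opt})$ and $\min\{s,1\}$ |
| $J,\ K,\ d$ | numbers of layers, of groups, and of decoys per block and group |

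Since $(1-u)^2\le\sum_y p(y)^2\le1-u$, we have $u\le W\le2u$. We take tie-breaking to be deterministic, by conditioning on any coins it uses.

**Lemma 9.** *Let $u>0$.*

1. *$C_e\le G_e\le3C_e$.*
2. *Let $S_e$ be whichever of $\{z_e=0\}$ and $\{z_e=1\}$ has smaller posterior mass. Then $p(S_e)\le G_e$ and $\nu(S_e)\le8G_e$.*
3. *If there are two classes and $S=\{z_e=1\}$ lies inside one of them, say $A$, then $C_e=p(S\mid A)$ and $G_e=1-(1-p(S\mid A))(1-p(S))$.*

*Proof.* The endpoint $\theta$ of a random edge has law $p_\theta(1-p(r(\theta)))/W$.

(1) The first inequality is immediate. If $z_e(\theta)=z_e(\theta')\ne z_e(\theta^*)$, then $\theta^*$ differs from at least one endpoint in both target and favored outcome. For a given endpoint this has probability at most $C_e$, since the endpoint's law is at most $p_\theta/W$.

(2) Whatever $\theta$ is, $z_e(\theta^*)\ne z_e(\theta)$ has probability at least $p(S_e)$. Outside the MAP class, the law of $\theta$ is at least $p_\theta/(4u)=\nu_\theta/4$. Independently, $\theta^*\notin S_e$ with probability at least $1/2$.

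(3) One endpoint is drawn from $p(\cdot\mid A)$, and the other has favored outcome $0$. ∎

## Appendix B. Proofs of the Lower Bounds

Implied constants in this appendix depend only on $\epsilon$. For large $n$, the parameters of §4 satisfy
$$d=\Theta(\ln n),\qquad J=\Theta(\ln(1/\delta)),\qquad J\le\ln(1/\delta)\le n^c,\qquad N=O(n^{1/2+9c}\ln n).$$
The last bound uses $\rho^{-4D}\le\sqrt n$. Also $\mu_1\ge\frac34\mathbb P[A]$ and $R^{1-J}\ge8\delta$, so
$$\mu_J\ge6\delta\,\mathbb P[A]. \tag{5}$$
At the end we may decrease the constant $c$ in the theorems to absorb implied constants, since this only narrows the range of parameters.

### B.1 Proof of Lemma 5: A Balanced List

Draw $N$ independent uniform words, and write $t(a)=\prod_lt(l,a_l)$. If $t(i,b)=1$, a uniform word satisfies
$$\frac{\mathbb E[t(a)\mathbf 1\{a_i=b\}]}{\mathbb E[t(a)]}=\frac1{\sum_{b'}t(i,b')}\in\Big[\frac\rho q,\frac1{\rho q}\Big].$$
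Both functions in this ratio take values in $[0,\rho^{-D}]$ and have mean at least $\rho^D/q$. By Hoeffding's inequality, the sample average of either one differs from its mean by more than half the mean with probability at most
$$2\exp\big(-N\rho^{4D}/(2q^2)\big)\le2e^{-5qD}.$$
There are at most $3^{qD}(qD+1)\le6^{qD}$ such functions, so some list has no such deviation. For that list, every ratio is within a factor $3$ of its value above. ∎

### B.2 Proof of Lemma 6: ECED Performs Every Decoy

Condition on $\Theta\in B$. The decoy outcomes are then independent Bernoulli$(\epsilon)$ variables.

We use unnormalized posterior weights $w$, starting from the prior. A decoy multiplies the weights on its set (4) by a factor $\xi$, which is $\rho$ on outcome $0$ and $1/\rho$ on outcome $1$. All other weights stay fixed, including those in $B$. Direct calculation gives
$$\mathbb E\xi=1,\qquad\mathbb E\xi^2\le1/\rho,\qquad\mathbb E\sqrt\xi=\sqrt{4\epsilon(1-\epsilon)}<1.$$

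Consider a *scripted* policy that performs blocks $1,\dots,J$ in order. It follows the choice of ECED when that choice lies in the current block, and otherwise takes the first remaining test of the block. We define two events for its run.

- **E1.** For every $j$, the weight of layer $j$ stays in $[\mu_j/2,3\mu_j/2]$ from the start to the end of block $j$.
- **E2.** For every $j$ and $g$, the factors $\xi$ of the $d$ decoys of block $j$ with group $g$ have product at most $1/(4R)$.

We show that both events are likely, and that on them the scripted policy never overrules ECED.

**Step 1: the two events are likely.** Earlier blocks do not touch layer $j$. During block $j$, the weight of $(j,a,g)$ is therefore $\frac{\mu_j}{NK}t(a)$. Here $t(i,b)$ is the factor of decoy $(j,i,b)$ if it has been performed, and $1$ otherwise. So every group holds exactly a $1/K$ fraction of the layer. By Lemma 5, every remaining decoy of the block covers a fraction $\phi\in[\frac\rho{3q},\frac3{\rho q}]$ of it.

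Such a decoy multiplies the weight of the layer by $1+\phi(\xi-1)$. This factor has conditional mean $1$ and conditional second moment at most $1+9/(\rho^3q^2)$. A block has $Dq$ steps, so Doob's maximal inequality gives
$$\mathbb P[\text{E1 fails}]\le4J\big(e^{9D/(\rho^3q)}-1\big)=O(n^{-2c}\ln n).$$
Markov's inequality, applied to the square root of each product, gives
$$\mathbb P[\text{E2 fails}]\le JK\cdot2\sqrt R\,\big(4\epsilon(1-\epsilon)\big)^{d/2}=O(n^{4c-c'}),$$
where $c'>0$ depends only on $\epsilon$. Take $c\le c'/6$. For large $n$, the two probabilities sum to at most $n^{-c}/4$. Assume E1 and E2 from now on.

**Step 2: used layers do not accumulate.** During block $j$, let $o(g)$ be the total weight of group $g$ in layers $1,\dots,j-1$. We claim that $o(g)\le2R\mu_j/K$ at the start of the block.

This is trivial for $j=1$. Suppose it holds for $j$. By E2,
$$o(g)\le\frac{\mu_j}{2K}\quad\text{once all decoys of block $j$ with group $g$ have been performed.} \tag{6}$$
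By E1, layer $j$ adds at most $3\mu_j/(2K)$ to the group at the end of the block. The total is at most $2\mu_j/K=2R\mu_{j+1}/K$, which proves the claim.

**Step 3: the current block contains the best decoy.** Consider a moment in block $j$ at which some test of the block remains. Let $x\ge\mu_j/2$ be the weight of layer $j$, and let $g^*$ attain $o^*=\max_go(g)$.

Every remaining decoy of the block covers weight at least $\rho x/(3q)\ge6x/K$ in layer $j$. If one of them has group $g^*$, it also covers weight $o^*$ in the earlier layers. If none does, then $o^*\le x/K$ by (6). In both cases, some remaining decoy of block $j$ covers weight at least
$$o^*+5x/K. \tag{7}$$

The layers after $j$ still have their prior weights, which sum to at most $\mu_j/(R-1)\le x$. A decoy of a block $j'>j$ therefore covers at most

- $o^*$ in the layers before $j$;
- $x/K$ in layer $j$;
- $x/K$ in the layers strictly between $j$ and $j'$;
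- $\frac{3\mu_{j'}}{\rho q}\le\frac{6Qx}{\rho RK}\le x/K$ in layer $j'$, by Lemma 5 with $t\equiv1$.

The sum is less than (7). By Lemma 9(3), the score of a decoy is strictly increasing in the weight it covers. Hence every best remaining decoy lies in block $j$.

**Step 4: the best decoy beats every probe.** We have $w(A)\le Ko^*+2x$. By (7), the best decoy covers at least a $1/K$ fraction of $w(A)$. Its score is at least $(1-\rho)^2/K$ by Lemma 9. A probe has score at most $3C_e\le\frac34(1-\rho)^2/K$.

So ECED chooses a test of the current block at every step, and its run equals the scripted run. Finally, E1 and (5) give $w(A)\ge\mu_J/2\ge3\delta\,\mathbb P[A]$ throughout, while $w(B)=\mathbb P[B]$. ∎

### B.3 Proof of Theorem 1

**The instance.** Let $\kappa=\lceil12\gamma K/(1-\rho)^2\rceil$. Since $\gamma\ge n^{-c}$, we have $\kappa\ge n^{2c}$ and $\kappa=\Theta(\gamma K)$. Let $B=\{b_0,\dots,b_\kappa\}$, with
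$$\mathbb P[B]=(1+\gamma)\delta,\qquad\mathbb P[b_0]=(1-\gamma)\delta_{\rm opt},$$
and omit $b_0$ if $\gamma=1$. Spread the remaining mass $v$ of $B$ evenly over $b_1,\dots,b_\kappa$. We have $v\le3\gamma\delta$. This is clear if $\gamma=1$, and follows from $\delta_{\rm opt}\ge(1-\gamma)\delta$ otherwise.

For each $i\in[\kappa]$, add $k_0$ probes of *type* $i$, with $k_0$ chosen below. They have noise rate $\epsilon_0$, and favored outcome $1$ only on $b_i$. The number of root-causes is at most $JNK+\kappa+1=O(n^{1/2+13c}\ln n)$, which is below $n$.

**ECED is slow.** Decoys do not change $p(\cdot\mid B)$. While only decoys have been performed, each probe therefore has $C_e\le3\gamma/\kappa\le(1-\rho)^2/(4K)$, and Lemma 6 applies.

Since $\mathbb P[A]\ge7/8$ and $\mathbb P[B]\le2\delta$, the odds in Lemma 6 exceed $1$. On the event of that lemma the MAP guess is thus $A$, which is wrong. For every $T\le JdK$,
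$$p_{\rm err}(\text{ECED}[T])\ge(1+\gamma)(1-\gamma/4)\,\delta>\delta. \tag{8}$$

**A cheap policy.** Let $\rho_0=\epsilon_0/(1-\epsilon_0)$. Let $h_1,h_2$ be the least positive integers with
$$\rho_0^{h_1}\le e^{-s}/18,\qquad\kappa\rho_0^{h_2}\le\gamma\delta_{\rm opt}/3 .$$
Fix an integer $C_1=C_1(\epsilon)\ge1$ such that $(4\epsilon_0(1-\epsilon_0))^{C_1}\le\rho_0^3$ for all $\epsilon_0\in(0,\epsilon]$. It exists because $\ln\rho_0/\ln(4\epsilon_0(1-\epsilon_0))$ is continuous there and tends to $1$ as $\epsilon_0\to0$. Put $H=\kappa h_1+h_2$ and $k_0=C_1H$.

The policy considers the types $1,\dots,\kappa$ in turn. It performs fresh probes of the current type and tracks the number of ones minus the number of zeros. It rejects the type when this count reaches $-h_1$. It stops and guesses $B$ when the count reaches $h_2$. Otherwise it guesses $A$, once it has rejected all types or used $k_0$ tests.

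If $\epsilon_0=0$, it errs only on $b_0$. Suppose $\epsilon_0>0$. Each count is a biased random walk, which ever moves distance $h$ against its drift with probability at most $\rho_0^h$. So the error given $\Theta\in A$ is at most $\kappa\rho_0^{h_2}$.

Given $\Theta=b_i$ with $i\ge1$, type $i$ is rejected with probability at most $\rho_0^{h_1}$. The only other way to err is to use all $k_0$ tests on types up to $i$. In that case the number $Z$ of unflipped outcomes minus flipped outcomes is at most $H$. Generate the successive flips from one sequence of $k_0$ independent coins. Markov's inequality for $\rho_0^{Z/2}$ gives
$$\mathbb P[Z\le H]\le\rho_0^{-H/2}\big(4\epsilon_0(1-\epsilon_0)\big)^{k_0/2}\le\rho_0^{H}\le\rho_0^{h_1}.$$
The total error is therefore at most
$$\frac{\gamma\delta_{\rm opt}}3+(1-\gamma)\delta_{\rm opt}+3\gamma\delta\cdot\frac{2e^{-s}}{18}=\Big(1-\frac\gamma3\Big)\delta_{\rm opt}.$$
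The MAP guess does at least as well, so $k\le k_0$. Also $k\ge1$, by (8) with $T=0$.

**The ratio.** Uniformly over $\epsilon_0\in(0,\epsilon]$ we have $\ln(1/\rho_0)=\Omega(L)$. Also $\ln(3\kappa/(\gamma\delta))=O(\kappa)$. Thus $h_1=O(1+s/L)$ and $h_2=O(\kappa+s/L)$, and these bounds hold for $\epsilon_0=0$ as well. Hence
$$k=O\big(\gamma K(1+s/L)\big)=O(K\Gamma).$$
It follows that $JdK=\Omega(k\ln n\ln(1/\delta)/\Gamma)$, and (8) completes the proof. ∎

### B.4 Proof of Theorem 4

Let $\kappa=\lceil4K/(1-\rho)^2\rceil$. Build $A$ from $\kappa$ copies of the list in Lemma 5, which preserves the conclusion of that lemma. Let $B$ be a single root-cause of prior $1/2$. For $i\in[\kappa]$, add a noise-free probe whose outcome is $1$ exactly on the root-causes built from the $i$-th copy. These $\kappa$ probes determine $Y$.

Decoys treat all copies alike. Each probe therefore has $C_e=1/\kappa$ while only decoys have been performed, and Lemma 6 applies.

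Given $\Theta\in B$, the odds $p(A)/p(B)$ form a nonnegative supermartingale starting at $1$. They ever reach $8$ with probability at most $1/8$. So with probability at least $\frac12(1-\frac14-\frac18)>\frac14$, the odds stay in $[3\delta,8]$ for $JdK=\Omega(\kappa\ln n\ln(1/\delta))$ steps. During these steps,
$$u\ge\min\Big\{\frac{3\delta}{1+3\delta},\frac19\Big\}>\delta .$$

To make the prior uniform, split each root-cause in layer $j$ into $R^{J-j}$ identical ones, and split $B$ into as many as $A$ then has. This changes no score. The total number is at most $4R^{J-1}NK\kappa=O(n^{1/2+15c}\ln n)/\delta\le n/\delta$.

The printed rule adds the same positive amount to the score of every decoy, and nothing to the probes. The proof of Lemma 6 therefore applies to it unchanged. ∎

## Appendix C. Proof of the Upper Bound

### C.1 Proof of Lemma 7: Contraction of $f$

**Comparison with $u$.** For nonnegative vectors with at most $n$ entries,
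$$\|v\|_1\le\|v\|_\alpha\le n^\beta\|v\|_1=2\|v\|_1.$$
One of the sides $U,V$ misses the MAP class, so $p(U)p(V)\le u$. This gives $f\le2\sqrt u$. Moreover $\mathbb E[p(U)p(V)]=W/4$. Hence, for $u>0$,
$$f\ge\mathbb E[p(U)p(V)]/\sqrt u\ge\sqrt u/4 .$$

**One split.** Write $\epsilon=\epsilon_e$, and fix a split with $p(U)p(V)>0$. Let $\tilde p_U$ be the distribution on $U$ proportional to $p_\theta^\alpha$, and define $\tilde p_V$ likewise. Put $a=\tilde p_U(z_e=1)$ and $b=\tilde p_V(z_e=1)$. For an outcome $x$, define the power mean
$$M^{(t)}_x(a)=\big(a\,\mathbb P[x\mid z_e=1]^t+(1-a)\,\mathbb P[x\mid z_e=0]^t\big)^{1/t}.$$
The term $\sqrt{\|p_U\|_\alpha\|p_V\|_\alpha}$ is homogeneous of degree one in $p$. Performing $e$ therefore multiplies it, in expectation, by
$$F=\sum_x\sqrt{M_x^{(\alpha)}(a)\,M_x^{(\alpha)}(b)}.$$

We bound $F$ in two ways. Since $1/\alpha=(1-\beta)+2\beta$, Hölder's inequality and the weighted AM–GM inequality give
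$$M_x^{(\alpha)}(a)\le(1-\beta)M_x^{(1)}(a)+\beta M_x^{(1/2)}(a)=M_x^{(1)}(a)-\beta a(1-a)\big(\sqrt{1-\epsilon}-\sqrt\epsilon\big)^2.$$
The last square is at least $(1-2\epsilon)^2/2$, and $\sum_xM^{(1)}_x(a)=1$. Applying AM–GM to each term of $F$ yields
$$F\le1-\tfrac\beta2(1-2\epsilon)^2\big[a(1-a)+b(1-b)\big].$$

Next, $M^{(\alpha)}\le M^{(1)}$. So $F$ is at most the Bhattacharyya coefficient of two distributions at total variation distance $\eta=(1-2\epsilon)|a-b|$. That coefficient is at most $\sqrt{1-\eta^2}$, which gives
$$F\le1-\tfrac12(1-2\epsilon)^2(a-b)^2.$$
Averaging the two bounds and using $\beta\le1$, we obtain
$$F\le1-\tfrac\beta4(1-2\epsilon)^2\big[a(1-b)+b(1-a)\big]. \tag{9}$$

**Averaging over splits.** For $v=p(\cdot\mid U)$ we have $v_\theta^\alpha\ge v_\theta$ and $\sum_\theta v_\theta^\alpha\le2$. Hence $\tilde p_U\ge p(\cdot\mid U)/2$, and the same holds for $V$. Let
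$$Z=\sum_{\theta\in U,\ \theta'\in V}p_\theta p_{\theta'}\,\mathbf 1\{z_e(\theta)\ne z_e(\theta')\}.$$
The bracket in (9) is at least $Z/(4p(U)p(V))$, and $\mathbb EZ=WC_e/4$. Splits with $p(U)p(V)=0$ contribute nothing to $f$ or to $Z$. Using $p(U)p(V)\le u$, $W\ge u$ and $f\le2\sqrt u$, we get
$$f(p)-\mathbb Ef(p')\ge\frac{\beta(1-2\epsilon)^2}{16\sqrt u}\,\mathbb EZ\ge\frac{\beta(1-2\epsilon)^2C_e}{128}\,f(p).$$
Finally, $1-2\epsilon\ge(1-\rho_e)/2$ and $C_e\ge G_e/3$. ∎

### C.2 Proof of Lemma 8: Small Scores Limit Every Policy

**A reference run.** We may assume the policy is deterministic. Let $P_\theta$ be the law of its transcript $x$ under root-cause $\theta$. Let $P_0$ be its law when each test $e$ returns the favored outcome of the complement of $S_e$, flipped with probability $\epsilon_e$. For $P_0(x)>0$, put $\Lambda_\theta(x)=P_\theta(x)/P_0(x)$.

Let $\sigma_x$ be $p$ conditioned on $r(\theta)$ differing from the guess made at $x$. The conditioning event has mass at least $u$. Write $\bar{\mathbb E}$ for expectation over $x\sim P_0$ and then $\theta\sim\sigma_x$. The error of the policy is at least
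$$u\sum_{x:\,P_0(x)>0}\ \sum_\theta\sigma_x(\theta)P_\theta(x)=u\,\bar{\mathbb E}\Lambda .$$

If the guess is the MAP value, then $\sigma_x=\nu$. Otherwise $\sigma_x\le2p$. In both cases $\sigma_x\le\omega:=\nu+2p$.

Let $I_\theta(x)$ be the set of tests $e$ in $x$ with $\theta\in S_e$, and let $\Phi_\theta(x)=\sum_{e\in I_\theta(x)}(1-\rho_e)^2$. Lemma 9(2) gives $\omega(S_e)\le10G_e$. So for every $x$,
$$\sum_\theta\omega_\theta\Phi_\theta(x)\le10\sum_{e\in x}\Delta_e\le h. \tag{10}$$
In particular $\bar{\mathbb E}\Phi\le h$.

**Decomposing the likelihood ratio.** Let $\ell_e=\ln(1/\rho_e)$. Let $\chi_e$ be $-1$ if the outcome of $e$ is flipped in the reference run, and $+1$ otherwise. Then
$$\Lambda_\theta=\prod_{e\in I_\theta}\rho_e^{\chi_e}=e^{-\mathcal D_\theta-\mathcal M_\theta},$$
where
$$\mathcal D_\theta=\sum_{e\in I_\theta}(1-2\epsilon_e)\ell_e,\qquad\mathcal M_\theta=\sum_{e\in I_\theta}\ell_e\big(\chi_e-(1-2\epsilon_e)\big).$$
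A noise-free test in $I_\theta$ contributes $+\infty$ to $\mathcal D_\theta$ and $0$ to $\mathcal M_\theta$.

For fixed $\theta$, the sum $\mathcal M_\theta$ is the final value of a martingale under $P_0$. The increment of a noisy test has variance
$$4\epsilon_e(1-\epsilon_e)\ell_e^2\le4\rho_e\ell_e^2\le4(1-\rho_e)^2,$$
because $\ell\le2\sinh(\ell/2)$. By (10),
$$\bar{\mathbb E}\mathcal M^2\le\sum_\theta\omega_\theta\,\mathbb E_{P_0}\mathcal M_\theta^2\le4h,\qquad\text{so}\qquad\bar{\mathbb E}|\mathcal M|\le2\sqrt h .$$

Since $1-2\epsilon_e\le1-\rho_e$ and $\ell\le(1-e^{-\ell})(1+\ell)$, each term of $\mathcal D$ is at most $(1-\rho_e)^2(1+\ell_e)$. If $L<\infty$, this gives $\mathcal D\le3L\Phi$.

For any $L$ it also gives $\min\{1,\mathcal D\}\le4\Phi$. Indeed, if some test in $I_\theta$ has $\rho_e\le1/2$, then $4\Phi\ge1$. Otherwise $1+\ell_e\le2$ for all of them.

**The three bounds.** The first follows from $\Lambda\ge1-\min\{1,\mathcal D\}-|\mathcal M|$. The second follows from Jensen's inequality, which gives $\bar{\mathbb E}\Lambda\ge\exp(-\bar{\mathbb E}\mathcal D-\bar{\mathbb E}|\mathcal M|)$. For the third, $1-\rho_e\ge\sqrt{c_\varepsilon}$ gives
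$$\Lambda_\theta\ge\prod_{e\in I_\theta}\rho_e\ge1-\sum_{e\in I_\theta}(1-\rho_e)\ge1-\Phi_\theta/\sqrt{c_\varepsilon}.\qquad∎$$

### C.3 Proof of Theorem 2

We may assume $1\le k<\infty$. Let $\hat Y$ be the guess of the optimal policy, viewed as a function of all test outcomes. Let $\psi_t,p_t,u_t$ describe ECED after $t$ steps. Define
$$\zeta_t=\mathbb P[\hat Y\ne Y\mid\psi_t],\qquad\tau=\min\{t:u_t\le e^{s/2}\zeta_t\}.$$

**Runs with $\tau\le T$.** The process $\zeta_t$ is a martingale with mean below $\delta_{\rm opt}$, and $u_t$ is a supermartingale. Optional stopping gives
$$\mathbb E[u_T\mathbf 1\{\tau\le T\}]\le\mathbb E[u_\tau\mathbf 1\{\tau\le T\}]<e^{s/2}\delta_{\rm opt}=e^{-s/2}\delta\le(1-\gamma/3)\delta. \tag{11}$$

**Runs with $\tau>T$.** Let $t<\tau$. Then $u_t>0$. Some test also remains, since otherwise $\hat Y$ would be determined by $\psi_t$ and we would have $\zeta_t\ge u_t$. Let $h/(10k)$ be the score of the test that ECED picks.

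Given $\psi_t$, one can compute $\hat Y$ with at most $k$ further tests, by reusing the outcomes already seen. So each term in the maximum of Lemma 8 is below $e^{-s/2}\le1-\gamma/3$. This has three consequences.

- The first term gives $h\ge\gamma^2/324$.
- The third term gives $h\ge\gamma\sqrt{c_\varepsilon}/3$.
- If $s\ge1$ and $L<\infty$, the middle term gives $3Lh\ge s/4$ or $2\sqrt h\ge s/4$. Either way $h\ge s/(100L)$, since $L>\ln2$.

Thus $h=\Omega(\Gamma')$ with an absolute constant, where $\Gamma'=\Gamma$ for $s\ge1$ and $\Gamma'=s\max\{s,\sqrt{c_\varepsilon}\}$ for $s<1$. By Lemma 7, there is $\eta=\Omega(\Gamma'/(k\ln n))$ such that
$$\mathbb E[f(p_{t+1})\mathbf 1\{\tau>t+1\}]\le e^{-\eta}\,\mathbb E[f(p_t)\mathbf 1\{\tau>t\}].$$
Since $u_T\le\sqrt{u_T}\le4f(p_T)$ and $f(p_0)\le2$, we obtain
$$\mathbb E[u_T\mathbf 1\{\tau>T\}]\le8e^{-\eta T}.$$
For $T\ge\eta^{-1}\ln(24/(\gamma\delta))$, this is at most $\gamma\delta/3$. Adding (11) proves the theorem. ∎

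### C.4 The Noise-free Case

For comparison, we include the usual EC² argument. Suppose all tests are noise-free and $s\ge1$. Test $e$ multiplies the uncut prior edge weight $\mathbb P[\psi_t]^2W_t$ by $1-G_e$ in expectation, and $G_e=\Omega(1/k)$ before time $\tau$.

There are at most $n$ possible histories $\psi_T$. Those of probability below $\delta/(10n)$ contribute at most $\delta/10$ to the error. On the others, $u_T\le(10n/\delta)^2\,\mathbb P[\psi_T]^2W_T$. Together with (11), the error is at most
$$\tfrac23\delta+\tfrac1{10}\delta+(10n/\delta)^2e^{-\Omega(T/k)}.$$
This is below $\delta$ for some $T=O(k\log(n/\delta))$.

## Appendix D. An Example Where the Printed Rule Fails

We first verify (2), dropping the subscript $e$. An edge with $z(\theta)\ne z(\theta')$ loses the fraction
$$1-\rho=\rho(1-\rho)+(1-\rho)^2$$
of its weight on either outcome. An edge with $z(\theta)=z(\theta')$ loses the fraction $1-\rho^2$ with probability $\epsilon+(1-2\epsilon)\,\mathbb P[z(\theta^*)\ne z(\theta)\mid\theta]$. Equation (2) now follows from the identities $\epsilon(1-\rho^2)=\rho(1-\rho)$ and $(1-2\epsilon)(1-\rho^2)=(1-\rho)^2$.

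**Proposition 10.** *For every $T$ and every $\delta_{\rm opt}\in(0,1/2)$, there is an instance with $n=4$, $c_\varepsilon=1/81$ and $k=O(\log(1/\delta_{\rm opt}))$ on which the printed rule has error $1/2$ after $T$ steps.*

*Proof.* Let $\Theta=(Y,Y')$ be two independent fair bits. Provide $T$ tests of $Y'$ with noise rate $1/3$. Also provide $O(\log(1/\delta_{\rm opt}))$ tests of $Y$ with noise rate $4/9$, enough for a majority vote to have error below $\delta_{\rm opt}$.

No favored outcome is constant, so the printed rule uses the score (2). A test of $Y'$ has $\rho=1/2$ and score at least $\rho(1-\rho)=1/4$. A test of $Y$ has $\rho=4/5$ and score at most $1-\rho=1/5$. The rule therefore performs all $T$ tests of $Y'$ first, and these are independent of $Y$. ∎

Subtracting $\rho_e(1-\rho_e)$, as in (3), removes this failure and gives the guarantee of Theorem 2.
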